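# The Price of Uniform Weights: Solver-Free Estimation of the Wasserstein Sampling Error Is Exponentially Accurate in the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genans and Wintenberger (2026) estimate the cost of discretizing a measure by averaging nearest-neighbor distances. Their estimator needs no Optimal Transport (OT) solver, but it describes a sample with optimal weights, while in practice the weights are uniform. We determine the difference. For the cost $|x-y|^p$ and any density on a compact manifold of large dimension $d$, uniform weights multiply the expected large-sample error by

$$1+(1+o(1))\,\frac{3\sqrt{6\pi}}{32}\,\frac{p}{d^{3/2}}\Big(\frac{4}{3\sqrt3}\Big)^{d}.$$

The relative bias of the solver-free estimator is therefore exponentially small in $d$. Solving OT between two independent samples, in contrast, has a relative bias of order at least $1/d$, already for the uniform density. We also obtain the constant of the semi-discrete random matching problem to exponential accuracy, together with its exact first correction.

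## 1. Introduction

Most applications of OT replace a measure $\rho$ by the empirical measure $\hat\rho_n$ of $n$ independent samples. The error $W_p^p(\rho,\hat\rho_n)$ limits the precision of what is computed next, and evaluating it is itself a transport problem.

**The sampling error and its constant.** For the uniform measure on $[0,1]^d$ with $d\ge3$, the limit
$$\beta_{p,d}=\lim_{n\to\infty} n^{p/d}\,\mathbb E W_p^p(\rho,\hat\rho_n)$$
exists (Dereich et al., 2013; Goldman and Trevisan, 2021). Closely related constants govern other densities and boundary conditions (Barthe and Bordenave, 2013; Coste and Goldman, 2026; Huesmann and Wachtel, 2026). They come from subadditivity arguments, which do not give their values.

**High dimension.** For $p=1$, the bound of Talagrand (1992) on the matching of two samples determines $\beta_{1,d}$ within a factor $1+O(\log d/d)$. For general $p$, Huesmann and Sturm (2013) show that the stationary version of the constant has order $d^{p/2}$. Non-rigorous expansions in $1/d$ are available for matchings between random points (Houdayer et al., 1998).

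**Optimal weights.** Genans and Wintenberger (2026) avoid the transport problem by giving each sample point the mass of its Voronoi cell. For the resulting measure $\hat\rho_n^*$, the zero potential solves the semi-dual. The error is then a mean nearest-neighbor cost, which they estimate by Monte Carlo. They note that it bounds the error of $\hat\rho_n$ from below.

**The missing piece.** How far below is it? For $p=1$ on the square, the ratio of the two errors grows like $\sqrt{\log n}$ (Ajtai et al., 1984). In high dimension, Talagrand's bound leaves room for a relative gap of order $\log d/d$. We know of no work that identifies the true order.

**Contributions.**

- **The exact price of uniform weights.** The relative gap is an explicit multiple of the variance of the Poisson–Voronoi cell volume, up to an exponentially smaller remainder. This holds for every density on every compact $C^1$ manifold (Theorem 3.2).
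- **The matching constant.** We determine $\beta_{p,d}$ with exponentially small relative error, for every fixed $p\ge1$ (Corollary 3.3).
- **A separation from the two-sample statistic.** The OT cost between two independent samples is an exponentially worse proxy for the sampling error than the solver-free estimator (Proposition 3.4).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for open balls and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The exponent $p\ge1$ is fixed, and $\mathrm{OT}=W_p^p$. The letter $C$ denotes constants depending only on $p$, and $\epsilon_d$ denotes any quantity with $|\epsilon_d|\le Ce^{-d/C}$. Both may change between occurrences. We set
$$\theta=\frac4{3\sqrt3}=0.7698\ldots,\qquad q=\Gamma\Big(1+\frac pd\Big),\qquad \kappa=\frac dp\,\Gamma\Big(2-\frac pd\Big).$$

## 2. Preliminaries

### 2.1 Optimal Weights and the Semi-Dual

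Let $X_1,\dots,X_n$ be i.i.d. with law $\rho$. Let $w_i$ be the $\rho$-mass of the Voronoi cell of $X_i$, and $\hat\rho_n^*=\sum_iw_i\delta_{X_i}$. Then
$$\mathrm{OT}(\rho,\hat\rho_n^*)=\int\min_i|y-X_i|^p\,d\rho(y).$$
The solver-free estimator $\widehat{\mathrm{OT}}{}^n_N$ averages this integrand over $N$ fresh samples, so its mean is $\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n^*)$ for every $N$. For uniform weights, duality gives
$$\mathrm{OT}(\rho,\hat\rho_n)=\max_{g\in\mathbb R^n}\ \frac1n\sum_ig_i+\int\min_i\big(|y-X_i|^p-g_i\big)\,d\rho(y).\tag{1}$$

### 2.2 The Poisson Model

Let $\lambda$ be Lebesgue measure on $\mathbb R^d$ divided by $\omega_d$, so that $\lambda(B(x,r))=r^d$. **All integrals, convolutions and norms of functions on $\mathbb R^d$ refer to $\lambda$.** Let $\xi$ be a Poisson process with intensity $\lambda$. The Voronoi cell of $x$ in $\xi\cup\{x\}$ has volume
$$V_x=\int\mathbf 1\{\xi\cap B(y,|y-x|)=\emptyset\}\,dy .$$
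We have $\mathbb EV_0=1$ and $\mathbb E\min_{x\in\xi}|x|^p=q$. We put
$$\sigma_d^2=\operatorname{Var}V_0 .$$
For any density on $\mathbb R^d$, this is the limiting conditional variance of $nw_1$ given $X_1$ (Devroye et al., 2017).

### 2.3 Standard Inequalities

Write $D_zF=F(\xi\cup\{z\})-F(\xi)$. The *Mecke formula* states that the mean of a sum over distinct points $x_1,\dots,x_m\in\xi$ is the $\lambda^m$-integral of the mean summand, evaluated at $\xi\cup\{x_1,\dots,x_m\}$ (Last and Penrose, 2017). We also use the following results.

**(T1) Poincaré inequality** (Wu, 2000). For square-integrable $F$, $\operatorname{Var}F\le\int\mathbb E(D_zF)^2dz$.

**(T2) Kabanov–Skorokhod isometry** (Last, 2016). If $u_x(\xi)$ is bounded and vanishes for $x$ outside a bounded set, then
$$\mathbb E\Big(\sum_{x\in\xi}u_x(\xi\setminus\{x\})-\int u_x(\xi)\,dx\Big)^2=\int\mathbb Eu_x^2\,dx+\iint\mathbb E[D_zu_x\,D_xu_z]\,dx\,dz .$$

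**(T3) Concentration** (from Wu, 2000, Proposition 3.1). If $|D_zF|\le\beta$ and $\int(D_zF)^2dz\le v$ always hold, then $\mathbb P(|F-\mathbb EF|>r)\le2e^{-r^2/(4v)}$ for $0<r\le v/\beta$.

**(T4) Normal approximation** (Peccati et al., 2010, Corollary 3.4). If $v$ is a bounded function with compact support, the law of $\sum_{z\in\xi}v(z)-\int v$ is within $W_1$-distance $\|v\|_\infty$ of $\mathcal N(0,\|v\|_2^2)$.

**(T5) Sharp Hausdorff–Young inequality** (Beckner, 1975). The $m$-fold convolution satisfies
$$\|u^{*m}\|_2^2\le\theta_m^d\,\|u\|_{2m/(2m-1)}^{2m},\qquad \theta_m^2=\frac{(2m)^{2m-2}}{(2m-1)^{2m-1}}.$$
In this form the inequality does not depend on the normalization of Lebesgue measure. Note that $\theta_2=\theta$ and $\theta_4<0.565$.

## 3. The Price of Uniform Weights

### 3.1 Geometric Setting and Main Result

**Assumption 3.1.** The probability measure $\rho$ has a density $f$ with respect to the volume measure of a compact $C^1$ submanifold $\mathcal M\subset\mathbb R^D$, possibly with boundary, of dimension $d>2p$.

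The density need not be continuous, bounded, or bounded below. We put
$$I(\rho)=\omega_d^{-p/d}\int_{\mathcal M} f^{1-p/d}\,d\mathrm{vol},\qquad \gamma_{p,d}=\frac{\sigma_d^2}{2\kappa q}=\frac{\sin(\pi p/d)}{2\pi(1-p/d)}\,\sigma_d^2 .$$

**Theorem 3.2.** *There is a constant $C$, depending only on $p$, such that under Assumption 3.1,*
$$\limsup_{n\to\infty}\left|\frac{\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n)}{\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n^*)}-1-\gamma_{p,d}\right|\le Ce^{-d/C}\,\gamma_{p,d}.$$
*Moreover, as $d\to\infty$,*
$$\gamma_{p,d}\sim\frac{3\sqrt{6\pi}}{32}\,\frac p{d^{3/2}}\Big(\frac4{3\sqrt3}\Big)^d .$$

As an estimator of the error with uniform weights, $\widehat{\mathrm{OT}}{}^n_N$ thus has asymptotic relative bias $-(1+\epsilon_d)\gamma_{p,d}$. Multiplying it by $1+\gamma_{p,d}$, which requires only the intrinsic dimension, reduces this bias by a further exponential factor.

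Taking $\rho$ uniform on $[0,1]^d$, with $\mathcal M$ a ball containing the cube, and using Proposition 4.4(a) below, we obtain the matching constant.

**Corollary 3.3.** *For $d>2p$,*
$$\beta_{p,d}=\omega_d^{-p/d}\left[\Gamma\Big(1+\frac pd\Big)+(1+\epsilon_d)\,\frac{p\,\sigma_d^2}{2d\,\Gamma(2-p/d)}\right].$$

**Comparison to the literature.** The first term is the classical constant of random quantization (Graf and Luschgy, 2000), and it is an immediate lower bound on $\beta_{p,d}$. Talagrand (1992) bounds the two-sample constant for $p=1$ by $\omega_d^{-1/d}(1+K\log d/d)$ with $K$ universal. By convexity, this also bounds $\beta_{1,d}$. Corollary 3.3 reduces the relative uncertainty from $\log d/d$ to $\epsilon_d\theta^d$. Talagrand's theorem covers all norms, whereas ours is Euclidean.

The exponential decay of $\sigma_d^2$ is due to Alishahi and Sharifitabar (2008). Nearly equal weights suggest a small gap, but the mass that must be reassigned has order $\sigma_d$. Theorem 3.2 shows that reassigning it costs only about $p\sigma_d^2/(2d)$, and that it cannot be done for less.

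### 3.2 Solving OT between Two Samples Is Less Accurate

Another natural proxy for the sampling error is $\mathrm{OT}(\hat\rho_n,\hat\rho_n')$, where $\hat\rho'_n$ is an independent copy of $\hat\rho_n$. Block et al. (2022) use it to estimate the dimension, a task in which constant factors cancel. As an estimate of the error itself, its relative bias decays at best like $1/d$. In particular, Corollary 3.3 cannot be reached by bounding the two-sample cost.

**Proposition 3.4.** *Let $\rho$ be the normalized volume measure of $\mathcal M$. If $d\ge C$, then*
$$\liminf_{n\to\infty}\frac{\mathbb E\,\mathrm{OT}(\hat\rho_n,\hat\rho_n')}{\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n)}\ge1+\frac p{20d}.$$

*Proof.* Let $\tau=\frac pdI(\rho)n^{-p/d}$. Consider the locations whose nearest sample point is $X_i$ and whose second nearest costs at least $\tau$ more. Let $v_i$ be their $\rho$-mass, and $m_i$ the number of points of the second sample among them. Some optimal plan is a permutation, and it sends at most one of these points to $X_i$. Hence
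$$\mathbb E\,\mathrm{OT}(\hat\rho_n,\hat\rho_n')\ge\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n^*)+\tau\,\mathbb E(m_1-1)_+ .$$
Given the first sample, $m_1$ is binomial. With $\bar v=n\mathbb Ev_1$, Jensen's inequality gives
$$\mathbb E(m_1-1)_+=\mathbb E[nv_1-1+(1-v_1)^n]\ge\bar v-1+(1-\bar v/n)^n .$$
As $n\to\infty$, $\bar v\to\mathbb P(T_2^{p/d}-T_1^{p/d}\ge p/d)$, where $T_1<T_2$ are the first arrivals of a unit-rate Poisson process. As $d\to\infty$, this probability tends to $\mathbb P(T_2\ge eT_1)=1/e$. Since $e^{-1}-1+e^{-1/e}>0.06$ and $q\le1$, the claim follows from Proposition 4.4(a) and Theorem 3.2. ∎

## 4. From Voronoi Cells to Optimal Transport

**The mechanism.** The following heuristic guides the proofs. At $g=0$, the gradient of the semi-dual is $1-V_x$. Its Hessian is minus a weighted Laplacian on the graph of adjacent cells (Kitagawa et al., 2019), and the mean weighted degree is $\kappa$. In high dimension a cell has exponentially many neighbors, so their contributions should average out. One therefore expects the optimal potential to be $(1-V_x)/\kappa$, with gain $\sigma_d^2/(2\kappa)$. This resembles the linearization of Caracciolo et al. (2014), performed here around the Voronoi assignment.

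We prove the prediction by constructing a potential and a plan with nearly equal values. The first ingredient is that the fluctuation of $V_0$ is almost linear in $\xi$, and comes from points at distance close to $2/\sqrt3$.

**Lemma 4.1 (Cell variance).** *Let $\psi(z)=-\mathbb ED_zV_0$ and $\phi(z)=\psi(z)\mathbf 1\{1.1\le|z|\le1.2\}$. For large $d$,*
$$0\le\phi\le0.84^d,\qquad \|\phi\|_2^2=(1+\epsilon_d)\sigma_d^2,\qquad\sigma_d^2\sim\frac{3\sqrt{6\pi}}{16}\frac{\theta^d}{\sqrt d}.$$

The order $\theta^d/\sqrt d$ is known (Alishahi and Sharifitabar, 2008; Yao, 2014). We give a proof because we need the statements on $\phi$.

**Potentials.** A *stationary potential* is a family $g_x\in[-1,1]$, where $g_x$ is a fixed measurable function of $(\xi\setminus\{x\})-x$. Its value is
$$\mathrm{val}(g)=\mathbb Eg_0+\mathbb E\min_{x\in\xi}\big(|x|^p-g_x\big).$$

**Proposition 4.2.** *For large $d$, some stationary potential has $\mathrm{val}(g)\ge q+(1+\epsilon_d)\sigma_d^2/(2\kappa)$.*

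**Plans.** A *local plan* sends a fraction $\pi(y,x)\ge0$ of each location $y$ to each $x\in\xi$, by a measurable rule that commutes with isometries. We require that:

- $\sum_{x\in\xi}\pi(y,x)\le1$ and $\int\pi(y,x)\,dy\le1$;
- $\pi(y,x)=0$ if $|y-x|>2$;
- $\pi(y,x)$ depends on $\xi$ only through $\xi\cap B(x,8)$.

Its cost and its defect are
$$\mathrm{cost}(\pi)=\mathbb E\sum_{x\in\xi}\pi(0,x)|x|^p,\qquad\mathrm{def}(\pi)=1-\mathbb E\sum_{x\in\xi}\pi(0,x).$$
By the Mecke formula and translation invariance, these are also the mean cost and the mean missing mass of a point added at the origin.

**Proposition 4.3.** *For large $d$, some local plan has $\mathrm{cost}(\pi)\le q+(1+\epsilon_d)\sigma_d^2/(2\kappa)$ and $\mathrm{def}(\pi)\le0.76^d$.*

The essential point is that $0.76<\theta$. The unassigned mass can then be transported crudely without affecting the correction term.

**Proposition 4.4 (Transfer to manifolds).** *Under Assumption 3.1, for every local plan $\pi$ and every stationary potential $g$:*

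(a) $\lim_n n^{p/d}\,\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n^*)=qI(\rho)$;

(b) $\limsup_n n^{p/d}\,\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n)\le I(\rho)\big(\mathrm{cost}(\pi)+C\,\mathrm{def}(\pi)+C2^{-d}\big)$;

(c) $\liminf_n n^{p/d}\,\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n)\ge I(\rho)\,\mathrm{val}(g)$.

These four statements are proved in Appendices A–D.

*Proof of Theorem 3.2.* Lemma 4.1 gives the asymptotics of $\gamma_{p,d}$, and shows that $0.76^d=\epsilon_d\sigma_d^2/\kappa$. For large $d$, insert Propositions 4.2 and 4.3 into parts (c) and (b) of Proposition 4.4, and divide by (a). For the finitely many remaining $d>2p$, part (b) with $\pi=0$ bounds the ratio independently of $\rho$. It then suffices to enlarge $C$. ∎

## 5. Conclusion and Future Work

In high intrinsic dimension, the constraint of uniform weights is almost free, and its price is set by the variance of the Voronoi weights. This justifies reading the solver-free estimator as an estimate of the ordinary sampling error.

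The result has two limitations. It lets $n\to\infty$ at fixed $d$, and the constant $C$ is neither explicit nor small. It therefore gives no numerical guarantee for a given dataset. A natural next question is whether the computable factor $1+\frac p{2d}(n\sum_iw_i^2-1)$ remains accurate at finite $n$, with $d$ replaced by the estimated dimension.

## A. Proof of Lemma 4.1: Cell Variance

In Appendices A–C, $d$ is large. Put $r_*=d^{1/d}=1+O(\log d/d)$, so that $\lambda(B(0,r_*))=d$. The intersection of two equal balls lies in a ball around their midpoint, which gives
$$b(z):=\mathbf 1_{B(0,r_*)}*\mathbf 1_{B(0,r_*)}(z)\le\big(r_*^2-|z|^2/4\big)_+^{d/2}.\tag{2}$$
By the definition of $V_0$,
$$\psi(z)=\int e^{-|y|^d}\mathbf 1\{z\in B(y,|y|)\}\,dy=\mathbb P\big(T^{1/d}U_1>|z|/2\big).$$
Here $T$ is a standard exponential variable, and $U$ is independent of $T$ and uniform on the unit sphere.

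**Inside the shell.** Uniformly for $a$ in compact subsets of $(0,1)$,
$$H(a):=\mathbb P(U_1>a)\sim\frac{(1-a^2)^{(d-1)/2}}{a\sqrt{2\pi d}}.$$
Let $a=|z|/2\in[0.55,0.6]$. For fixed $t>0$, the ratio $H(at^{-1/d})/H(a)$ tends to $t^{a^2/(1-a^2)}$, uniformly in $a$. For $t\le d$ it is at most $C(1+t)$. The event $T>d$ has probability $e^{-d}=o(H(a))$. Hence $\psi(z)\sim H(a)\,\Gamma(1/(1-a^2))$ uniformly, and
$$\|\phi\|_2^2\sim\frac{2^d}{2\pi}\int_{0.55}^{0.6}\frac{\Gamma(1/(1-a^2))^2}{a^2}\,\big(a(1-a^2)\big)^{d-1}da .$$
The function $a(1-a^2)$ has its maximum $\theta/2$ at $a=1/\sqrt3$, where its logarithm has second derivative $-9$. Since $\Gamma(3/2)^2=\pi/4$, Laplace's method yields
$$\|\phi\|_2^2\sim\frac38\,2^d\Big(\frac\theta2\Big)^{d-1}\sqrt{\frac{2\pi}{9d}}=\frac{3\sqrt{6\pi}}{16}\frac{\theta^d}{\sqrt d}.$$

**Outside the shell.** Splitting the integral defining $\psi$ at $|y|=r_*$ gives
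$$\psi(z)\le b(z)+\exp\big(-\max\{d,(|z|/2)^d\}\big).$$
With (2), this proves $\phi\le0.84^d$. The square of the last term has integral at most $(d+1)(2/e^2)^d$. The function $r(1-r^2/4)$ attains its maximum $\theta$ on $[0,2]$ only at $2/\sqrt3\in(1.1,1.2)$. Integrating (2) in polar coordinates therefore gives $\|\psi\|_2^2-\|\phi\|_2^2=\epsilon_d\theta^d$.

**The nonlinear remainder.** Put $t=|y|^d$, $t'=|y'|^d$ and $L=\lambda(B(y,|y|)\cap B(y',|y'|))$. Then
$$\sigma_d^2=\iint e^{-t-t'}(e^L-1)\,dy\,dy',\qquad\|\psi\|_2^2=\iint e^{-t-t'}L\,dy\,dy'.\tag{3}$$
Let $\vartheta$ be the angle between $y$ and $y'$. Dilating the smaller ball from the origin until the radii agree shows that $L\le\max(t,t')\cos^d(\vartheta/2)$. Also $L\le(t+t')/2$ and $0\le e^L-1-L\le L^2e^L$. Therefore
$$0\le\sigma_d^2-\|\psi\|_2^2\le C\sqrt d\int_0^\pi\cos^{2d}(\vartheta/2)\sin^{d-2}\vartheta\,d\vartheta\le C\sqrt d\,\Big(\frac{3\sqrt3}8\Big)^d .$$
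Since $3\sqrt3/8<0.65<\theta$, the lemma follows. ∎

## B. Proof of Proposition 4.2: The Dual Potential

Put $s=\|\phi\|_2$. Lemma 4.1 and $0.84<\sqrt\theta$ give $\|\phi\|_\infty=\epsilon_ds$. Let $\chi$ be the projection of $\mathbb R$ onto $[-sd,sd]$, and define
$$h_x=\sum_{z\in\xi}\phi(z-x)-\int\phi,\qquad g_x=\chi(h_x)/\kappa .$$
This is a stationary potential, because $\phi(0)=0$ and $sd/\kappa\le1$.

Let $X$ be the point of $\xi$ nearest to the origin. The Mecke formula and translation invariance give $\mathbb Eg_X=\mathbb E[g_0V_0]$. Hence
$$\mathrm{val}(g)\ge q+\mathbb E[g_0(1-V_0)]-R,\qquad R=\mathbb E\sum_{x'\in\xi\setminus\{X\}}\big(g_{x'}-g_X-|x'|^p+|X|^p\big)_+ .\tag{4}$$

**The linear term.** By the Mecke formula, $\mathbb E[h_0(1-V_0)]=\int\phi\psi=s^2$. We have $\mathbb Eh_0^4=3s^4+\int\phi^4\le4s^4$, and (T3) gives $\mathbb P(|h_0|>sd)\le2e^{-d^2/4}$. By Hölder's inequality, replacing $h_0$ with $\chi(h_0)$ changes the expectation by at most $Cs\sigma_de^{-d^2/16}$. Thus
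$$\mathbb E[g_0(1-V_0)]=(1+\epsilon_d)s^2/\kappa.$$

**The remainder.** Write $u=|x'|^p-|x|^p$. By the Mecke formula,
$$R=\iint_{|x'|>|x|}e^{-|x|^d}\,\mathbb E(g_{x'}-g_x-u)_+\,dx\,dx',$$
where $g$ is evaluated at $(\xi\setminus B(0,|x|))\cup\{x,x'\}$. The integrand vanishes unless $u\le u_0:=2sd/\kappa$.

Put $v=\phi(\cdot-x')-\phi(\cdot-x)$. Since $\phi\ge0$, we have $\|v\|_2^2\le2s^2$ and $\|v\|_\infty\le\|\phi\|_\infty$. The added points contribute $\phi(x-x')$ to both $h_x$ and $h_{x'}$. So $h_{x'}-h_x$ is the compensated sum of $v$ over $\xi\setminus B(0,|x|)$, plus a constant of modulus at most $|x|^d\|\phi\|_\infty$.

Since $\chi$ is nondecreasing and 1-Lipschitz, (T4) gives, with $G$ standard normal,
$$\kappa\,\mathbb E(g_{x'}-g_x-u)_+\le\mathbb E(\sqrt2sG-\kappa u)_++(1+|x|^d)\|\phi\|_\infty .$$
In the variables $t=|x|^d$ and $u$, the measure $e^{-|x|^d}dx\,dx'$ has density
$$\mu_u(t)=\tfrac dp\,(t^{p/d}+u)^{d/p-1}e^{-t}.$$
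We have $\int_0^\infty\mu_0\,dt=\kappa$ and $\int_0^\infty(1+t)\mu_0\,dt\le3\kappa$. By Minkowski's inequality with exponent $d/p-1$, passing from $0$ to $u\le u_0$ multiplies these integrals by at most $(1+2u_0)^{d/p}=1+\epsilon_d$. Therefore
$$R\le(1+\epsilon_d)\int_0^\infty\mathbb E(\sqrt2sG-\kappa u)_+\,du+4u_0\|\phi\|_\infty=(1+\epsilon_d)\frac{s^2}{2\kappa}.$$
Insert both estimates into (4), and use $s^2=(1+\epsilon_d)\sigma_d^2$. ∎

## C. Proof of Proposition 4.3: The Transport Plan

### C.1 Capacity of a Voronoi Facet

Let $\mathcal S=\{z:1.4\le|z|\le1.45\}$ and $t_0=0.95^d$. For $x-x'\in\mathcal S$ and $t\ge0$, define
$$S(t)=\{y:\ 0.9\le|y-x'|\le r_*,\ \ 0<|y-x'|^p-|y-x|^p\le t\},$$
$$U_{xx'}(t)=\{y\in S(t):\ \xi\cap B(y,|y-x'|)\subset\{x\}\},\qquad A_{xx'}(t)=\lambda(U_{xx'}(t)).$$
If $x,x'\in\xi$, the locations in $U_{xx'}(t)$ have $x$ as nearest point and $x'$ as second nearest. These sets are thus disjoint, up to null sets, for distinct ordered pairs. The function $A_{xx'}$ is continuous and nondecreasing. It does not depend on whether $x$ and $x'$ belong to $\xi$.

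**Lemma C.1.** *There are a radial probability density $k\le0.72^d$ supported on $\mathcal S$ and a number $\kappa'=(1+\epsilon_d)\kappa$ with the following property. For any $x-x'\in\mathcal S$, with probability at least $1-2(3/4)^d$,*
$$A_{xx'}(t)\ge\kappa'\,k(x-x')\,t\qquad\text{for all }t\in[e^{-d},t_0].\tag{5}$$

*Proof.* Take $x'=-x=(\ell/2)e_1$, and write $y=(y_1,y^\perp)$ and $A=A_{xx'}$.

**The mean.** Put $m_d=(d-1)\omega_{d-1}/\omega_d$. In the variables $r=|y-x'|$ and $u=r^p-|y-x|^p$, the measure $\lambda$ has density
$$\frac{m_d}{p\ell}\,r\,|y-x|^{2-p}\,|y^\perp|^{d-3}.$$
On $S(t_0)$ we have $|y-x|=r+O(t_0)$, $y_1=O(t_0)$ and $|y^\perp|^2=r^2-\ell^2/4+O(t_0)$, with $r^2-\ell^2/4\ge0.28$. There, the density equals $(1+\epsilon_d)j_\ell(r)$, where
$$j_\ell(r)=\frac{m_d}{p\ell}\,r^{3-p}\,(r^2-\ell^2/4)^{(d-3)/2}.$$
Let $K(\ell)=\int_{0.9}^{r_*}j_\ell(r)e^{-r^d}dr$. For $0<t\le t_0$,
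$$\mathbb EA(t)=(1+\epsilon_d)K(\ell)\,t,\qquad\lambda(S(t))\le d^C\,\mathbb EA(t).\tag{6}$$
For the second bound, note that on $[1-1/d,1]$ we have $e^{-r^d}\ge e^{-1}$ and $j_\ell\ge d^{-C}\max_{[0.9,r_*]}j_\ell$.

Now substitute $\ell=2r\sin(\vartheta/2)$. The measure $j_\ell(r)e^{-r^d}\,\mathrm dr\,\mathrm d(\ell^d)$ on $\{0<\ell<2r\}$ becomes
$$\frac{d\,m_d}{p}\,r^{2d-1-p}e^{-r^d}\sin^{d-2}\vartheta\ \mathrm dr\,\mathrm d\vartheta .$$
Its total mass is $\kappa$, because $\int_0^\pi\sin^{d-2}\vartheta\,\mathrm d\vartheta=d/m_d$. All but a fraction $\epsilon_d$ of this mass lies in the region $r\in[0.999,r_*]$, $|\vartheta-\pi/2|\le0.01$, where $\ell\in[1.4,1.45]$. Thus $\int_{\mathcal S}K(|z|)\,dz=(1+\epsilon_d)\kappa$.

Let $k$ be $K(|\cdot|)\mathbf 1_{\mathcal S}$ divided by this integral. Then $k\le d^C(r_*^2-0.49)^{d/2}\le0.72^d$.

**Concentration.** Let $A'$ be defined like $A$, after deleting the points of $\xi$ in $B(0,3/4)$. Then $A'\ge A$, and the two functions coincide with probability at least $1-(3/4)^d$.

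Adding a point $z$ with $|z|\ge3/4$ affects a location $y\in S(t)$ only if $z\in B(y,|y-x'|)$, that is,
$$2\langle y,z\rangle>|z|^2-\ell^2/4+\ell y_1 .$$
In that case $|y|\le2$ and $|z|\le4$. Since $|z|^2-\ell^2/4\ge0.036$ and $y_1=O(t_0)$, the cosine of the angle between $y^\perp$ and $z^\perp$ is at least $10^{-3}$.

The set $S(t)$ is invariant under rotations of $y^\perp$. So $z$ affects at most a fraction $e^{-cd}$ of it, with $c>0$ absolute. Moreover, each $y$ is affected by a set of points $z$ of volume at most $d$. By (6), the functional $F=A'(t)/\mathbb EA(t)$ therefore satisfies
$$\mathbb EF\ge1,\qquad|D_zF|\le d^Ce^{-cd},\qquad\int|D_zF|\,dz\le d^C.$$
Put $\tau=e^{-cd/8}$. Applying (T3) with $\beta=v=\tau^4$ gives $\mathbb P(F<1-\tau)\le2\exp(-\tau^{-2}/4)$.

Take a union bound over $t=t_0(1-\tau)^i$ for $0\le i\le d/\tau+1$. The total failure probability is less than $(3/4)^d$. Monotonicity of $A'$ and (6) then give (5). ∎

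### C.2 Construction

Start by assigning each location to its nearest point of $\xi$, provided the distance is less than $r_*$. This costs at most $q$. The point $x$ receives the mass
$$\bar V_x=\int_{B(x,r_*)}\mathbf 1\{\xi\cap B(y,|y-x|)=\emptyset\}\,dy,$$
whose mean is $1-e^{-d}$. Define the centered deficits and the requested flows by
$$\zeta_x=1-e^{-d}-\bar V_x,\qquad F_{xx'}=k(x-x')\,(\zeta_{x'}-\zeta_x)_+ .$$
Call an ordered pair of points of $\xi$ with $x-x'\in\mathcal S$ *good* if (5) holds and $\zeta_{x'}-\zeta_x\le t_0$, and *bad* otherwise.

For a good pair, $A_{xx'}(t_0)\ge F_{xx'}$ because $\kappa'\ge1$. Take the least $t$ with $A_{xx'}(t)=F_{xx'}$, and reassign $U_{xx'}(t)$ from $x$ to $x'$. These sets are disjoint, so all reassignments can be made at once. Finally, if a point has received more than unit mass, scale its allocation down to mass one.

The allocation of $x$ depends only on $\xi\cap B(x,1.45+2r_*)$, and the rule commutes with isometries. We have therefore defined a local plan $\pi$.

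**Moments of the deficits.** The events that two given balls are empty have nonnegative covariance. Comparing with (3), we get
$$\mathbb E\zeta_0^2\le\sigma_d^2,\qquad\mathbb E[\zeta_0\zeta_z]\ge0.$$
We also have $|D_z\zeta_x|\le b(x-z)$. From (2) and (T5),
$$b\le0.72^d\text{ on }\mathcal S,\qquad\|b\|_2^2\le d^3\theta^d,\qquad\|b\|_4^4\le\theta^{2d}.$$
The last bound uses $\max_{[0,2]}r(1-r^2/4)^2<0.58<\theta^2$. Applying (T1) to $\zeta_0^2$ gives
$$\mathbb E\zeta_0^4\le\sigma_d^4+8\sigma_d^2\|b\|_2^2+2\|b\|_4^4\le d^C\theta^{2d}.$$

For $z\in\mathcal S$, let $\Lambda_z$ be $\zeta_z-\zeta_0$ evaluated at $\xi\cup\{0,z\}$. Its law is symmetric, by the reflection exchanging $0$ and $z$. It differs from the value at $\xi$ by at most $2\cdot0.72^d$. Hence
$$\mathbb E(\Lambda_z)_+^2=\tfrac12\mathbb E\Lambda_z^2\le(1+\epsilon_d)\sigma_d^2,\qquad\mathbb E\Lambda_z^4\le d^C\theta^{2d}.\tag{7}$$

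### C.3 Control of the Cost

By (5), the reassignment along a good pair raises the cost by
$$\int_0^{t_0}\big(F_{xx'}-A_{xx'}(u)\big)_+\,du\le e^{-d}F_{xx'}+\frac{F_{xx'}^2}{2\kappa'k(x-x')}.$$
The final scaling can only lower the cost. The Mecke formula and (7) give
$$\mathrm{cost}(\pi)\le q+\int k(z)\Big(e^{-d}\,\mathbb E|\Lambda_z|+\frac{\mathbb E(\Lambda_z)_+^2}{2\kappa'}\Big)dz\le q+(1+\epsilon_d)\frac{\sigma_d^2}{2\kappa}.$$

### C.4 Control of the Defect

Add a point at the origin. If every requested flow were carried out, its mass before scaling would be
$$\bar V_0+\sum_{x\in\xi}k(x)(\zeta_0-\zeta_x)=1-e^{-d}-\zeta_0\Big(1-\sum_{x\in\xi}k(x)\Big)-\sum_{x\in\xi}k(x)\zeta_x .\tag{8}$$
So $\mathrm{def}(\pi)$ is at most $e^{-d}$, plus the mean inflow lost on bad pairs, plus the mean moduli of the last two terms of (8).

**Bad pairs.** By the Mecke formula, Lemma C.1, the Cauchy–Schwarz inequality and (7), the mean lost inflow is at most
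$$\sup_{z\in\mathcal S}\Big(\sqrt{2(3/4)^d\,\mathbb E\Lambda_z^2}+t_0^{-3}\,\mathbb E\Lambda_z^4\Big)\le d^C\big(3^{-d/4}+0.7^d\big).$$

**The degree term.** The sum $\sum_{x\in\xi} k(x)$ has mean $1$ and variance $\|k\|_2^2\le0.72^d$. The corresponding term of (8) thus has mean modulus at most $\sigma_d\,0.72^{d/2}\le(3/4)^d$.

**The averaged deficits.** Removing the point at the origin changes $\sum_x k(x)\zeta_x$ by at most $\sum_x k(x)b(x)$, whose mean is at most $0.72^d$. It remains to bound $Z=\sum_{x\in\xi}k(x)\zeta_x(\xi)$.

Put $Z'=\int k(x)\zeta_x(\xi)\,dx$. Since $\zeta_x$ does not depend on whether $x\in\xi$, (T2) gives
$$\mathbb E(Z-Z')^2\le\|k\|_2^2\,\sigma_d^2+\iint k(x)k(z)b(x-z)^2\,dx\,dz\le\|k\|_\infty\big(\sigma_d^2+\|b\|_2^2\big)\le(3/4)^{2d},$$
because $0.72\,\theta<9/16$.

Next, $\mathbb EZ'=0$ and $|D_zZ'|\le k*b(z)$. By (T1), Plancherel's identity and the Cauchy–Schwarz inequality,
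$$\mathbb EZ'^2\le\|k*b\|_2^2\le\|k*k\|_2\,\|b*b\|_2 .$$
By (T5) with $m=2$, we have $\|k*k\|_2^2\le\theta^d\|k\|_{4/3}^4\le\theta^d\|k\|_\infty$. By (T5) with $m=4$ and $u=\mathbf 1_{B(0,r_*)}$, we have $\|b*b\|_2^2\le d^7\,0.565^d$. Since $0.77\cdot0.72\cdot0.565<(3/4)^4$, it follows that $\mathbb EZ'^2\le(3/4)^{2d}$.

Altogether $\mathrm{def}(\pi)\le d^C3^{-d/4}\le0.76^d$ for large $d$, as $3^{-1/4}=0.7598\ldots$ ∎

## D. Proof of Proposition 4.4: Transfer to Manifolds

The localization and the dyadic matching below are standard techniques (Barthe and Bordenave, 2013; Dereich et al., 2013). We give the details because the constant in (b) must not depend on $d$, $f$ or $\mathcal M$. Here $d$ is fixed, and $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. By compactness, $\mathcal M$ meets at most $C_{\mathcal M}r^{-d}$ cubes of a grid of bounded mesh $r$.

**Part (a).** This limit is classical in $\mathbb R^d$ (Graf and Luschgy, 2000). We have
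$$n^{p/d}\,\mathbb E\,\mathrm{OT}(\rho,\hat\rho_n^*)=\int_0^\infty\!\!\int\big(1-\rho(B(y,t^{1/p}n^{-1/d}))\big)^n\,d\rho(y)\,dt .$$
By Lebesgue differentiation, the integrand tends to $\exp(-\omega_df(y)t^{d/p})$ for $\rho$-almost every $y$. The inner integral vanishes when the radius exceeds $\operatorname{diam}\mathcal M$. Otherwise, partition $\mathcal M$ by cubes whose diameter is half the radius, and use $m(1-m)^n\le1/n$ for $m\in[0,1]$. This bounds the inner integral by $\min(1,C_{\mathcal M}t^{-d/p})$, and dominated convergence gives (a).

**Charts.** Fix $\eta\in(0,1/2)$. There are finitely many compact sets $E_\alpha\subset\mathbb R^d$, numbers $s_\alpha>0$, and maps $\Phi_\alpha:E_\alpha\to\mathcal M$ with disjoint images $K_\alpha$, such that:

1. For $u\ne v$, the ratio $|\Phi_\alpha(u)-\Phi_\alpha(v)|^p/(s_\alpha|u-v|)^p$ lies in $[1-\eta,1+\eta]$.
2. The image $\rho_\alpha$ of $\lambda|_{E_\alpha}$ satisfies $\rho_\alpha\le\rho|_{K_\alpha}\le(1+\eta)\rho_\alpha$.
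3. The measure $\rho_0=\rho-\sum_\alpha\rho_\alpha$ has mass at most $\eta$, and $|\sum_\alpha s_\alpha^p\lambda(E_\alpha)-I(\rho)|\le\eta$.

Indeed, by Lusin's theorem, $\{f>0\}$ is nearly exhausted by small disjoint compact sets $K_\alpha$ on which $\log f$ is nearly constant. Let $\Phi_\alpha^{-1}$ be the projection onto a tangent space, divided by a number $s_\alpha$ slightly larger than $(\omega_d\min_{K_\alpha}f)^{-1/d}$.

**Poissonization.** Let $\xi_\alpha$ be independent copies of $\xi$, and put $E_\alpha^n=n^{1/d}E_\alpha$. Let $\Xi$ be the union of the sets $\Phi_\alpha(n^{-1/d}(\xi_\alpha\cap E_\alpha^n))$ and of an independent Poisson process $\Xi_0$ with intensity $n\rho_0$. Then $\Xi$ is Poisson with intensity $n\rho$.

Its normalized counting measure $\bar\Xi$ can be coupled with $\hat\rho_n$ at mean total variation distance $O(n^{-1/2})=o(n^{-p/d})$. We may therefore replace $\hat\rho_n$ by $\bar\Xi$. The event $\Xi=\emptyset$ has probability $e^{-n}$ and is negligible.

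**Part (b).** Let $a,a'$ be finite measures on a cube of diameter $2^J\Delta$, and let $\mathcal Q_j$ be its partition into dyadic cubes of diameter $2^j\Delta$. Match as much mass as possible inside each cube, from fine to coarse. This exhausts the smaller of the two measures, at cost at most
$$\Delta^p\,\mathrm{mass}(a)+\sum_{j<J}(2^{j+1}\Delta)^p\sum_{Q\in\mathcal Q_j}|a(Q)-a'(Q)|.\tag{9}$$

Build the local plan from $\xi_\alpha$ and restrict it to $E_\alpha^n\times E_\alpha^n$. Its mean cost is at most $n\lambda(E_\alpha)\,\mathrm{cost}(\pi)$. Let $a$ and $a'$ be the unused parts of $\lambda|_{E_\alpha^n}$ and of the counting measure of $\xi_\alpha\cap E_\alpha^n$.

By isometry invariance, the mean of the unrestricted plan has the form $m(|x-y|)\,dy\,dx$. This kernel is symmetric, so $\mathbb Ea=\mathbb Ea'$. Continuity of translations in $L^1$ gives
$$\mathbb E\,\mathrm{mass}(a)=n\lambda(E_\alpha)\big(\mathrm{def}(\pi)+o(1)\big).$$

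The density of $a$ and the weights of $a'$ lie in $[0,1]$, and depend on $\xi_\alpha$ only within distance $10$. Hence $\operatorname{Var}a(Q)\le20^d\lambda(Q)$ and, by the Mecke formula, $\operatorname{Var}a'(Q)\le(1+20^d)\lambda(Q)$.

Choose $\Delta=400$. Since $\omega_d\le(2\pi e/d)^{d/2}$, every $Q\in\mathcal Q_j$ has $\lambda(Q)\ge(80\cdot2^j)^d$. Thus
$$\mathbb E|a(Q)-a'(Q)|\le3\cdot2^{-d}\,2^{-jd/2}\,\lambda(Q).$$
Take the top cube of volume $O(n)$. For fixed $j$, the cubes of $\mathcal Q_j$ meeting $E_\alpha^n$ have total volume $n\lambda(E_\alpha)+o(n)$, because $E_\alpha$ is compact. Since $d>2p$, dominated convergence in $j$ bounds the mean of (9) by
$$n\lambda(E_\alpha)\big(C\,\mathrm{def}(\pi)+C2^{-d}\big)+o(n).$$
Carrying these transports to $\mathcal M$ multiplies their cost by at most $(1+\eta)s_\alpha^pn^{-p/d}$.

Next, apply (9) in $\mathbb R^D$ to $n\rho_0$ and $\Xi_0$, with $\Delta=(n\eta)^{-1/d}$. By the Cauchy–Schwarz inequality, the inner sum has mean at most $C_{\mathcal M}2^{-jd/2}n\eta$. The mean cost is therefore at most $C_{\mathcal M}(n\eta)^{1-p/d}$.

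The mass of $n\rho$ and $\Xi$ that is still unmatched has mean $O(\sqrt n)$. Normalize the two measures and match what remains arbitrarily. Letting $n\to\infty$ and then $\eta\to0$ proves (b).

**Part (c).** Define $\mathbf g$ on $\Xi$ as $s_\alpha^pg_x(\xi_\alpha)$ at the image of $x\in\xi_\alpha\cap E^n_\alpha$, and as $0$ on $\Xi_0$. By (1),
$$n^{p/d}\,\mathrm{OT}(\rho,\bar\Xi)\ge\int\mathbf g\,d\bar\Xi+\int m_n\,d\rho,\qquad m_n(y)=\min_{X\in\Xi}\big(n^{p/d}|y-X|^p-\mathbf g(X)\big).$$
Since $\mathbf g$ is bounded and $|\Xi|/n\to1$ in $L^1$, the Mecke formula shows that the mean of the first integral tends to $\sum_\alpha s_\alpha^p\lambda(E_\alpha)\,\mathbb Eg_0$.

The functions $m_n$ are uniformly bounded below. If $y$ lies in no $K_\alpha$, then $m_n(y)\ge0$ for large $n$. Now let $y=\Phi_\alpha(u)$, fix $T>0$, and consider the three kinds of points in the minimum.

- Points from other charts give values tending to $+\infty$, since the $K_\alpha$ are disjoint and compact.
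- Points from $\xi_\alpha$ give at least $s_\alpha^p\min_{x\in\xi_\alpha}\big((1-\eta)|x-n^{1/d}u|^p-g_x\big)$.
- Points of $\Xi_0$ give nonnegative values. These are at least $s_\alpha^pT$ unless $\Xi_0$ meets $B=B(y,s_\alpha T^{1/p}n^{-1/d})$.

For almost every $y\in K_\alpha$, Lebesgue differentiation bounds the probability of the last event by
$$n\rho_0(B)\le\eta\,n\rho_\alpha(B)+n\rho(B\setminus K_\alpha)\le\eta(2T)^{d/p}+o(1).$$
By stationarity,
$$\liminf_n\ \mathbb E\min\{T,s_\alpha^{-p}m_n(y)\}\ge\mathbb E\min\Big\{T,\min_{x\in\xi}\big((1-\eta)|x|^p-g_x\big)\Big\}-(T+1)\,\eta\,(2T)^{d/p}.$$
Integrate in $y$ with Fatou's lemma, using $\lambda(E_\alpha)\le\rho(K_\alpha)\le(1+\eta)\lambda(E_\alpha)$. Letting $\eta\to0$ and then $T\to\infty$ proves (c). ∎
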